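\documentclass[a4paper,oneside,10pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\newtheorem*{theo}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem*{coro}{Corollary}
\newtheorem{lem}{Lemma}

\title{The Cerf--Gorny Entropy Inequality\\ is Stable under Products and Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $0<\kappa\leq 1$. We consider the probability measures $\rho$ on $\R^d$ whose relative entropy satisfies
\[H(\mu|\rho)\geq \frac{\kappa}{2}\,\langle M^{-1}m,m\rangle\]
for any probability measure $\mu$ with mean $m$ and invertible matrix of second moments $M$. Cerf and Gorny showed that the symmetric measures have this property with $\kappa=1$. We prove that the property is preserved by products and by convolutions, with the same constant $\kappa$, without any assumption of symmetry or integrability on the factors. As an application, the positive stable law of index $\alpha$ satisfies the inequality with $\kappa=1$ if and only if $\alpha\leq\alpha_*\approx 0.388$.
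\end{abstract}

\section{Introduction}

\noindent For two probability measures $\mu$ and $\rho$ on $\R^d$, we write $H(\mu|\rho)$ for the relative entropy, which is equal to $\int\ln(d\mu/d\rho)\,d\mu$ if $\mu\ll\rho$ and to $+\infty$ if not. When $\mu$ has finite second moments, we put
\[\Fc(\mu)=\sup_{\xi\in\R^d}\ \int_{\R^d}\Big(\langle\xi,z\rangle-\frac{\langle\xi,z\rangle^2}{2}\Big)\,d\mu(z)\ \in\,[0,1/2]\,.\]
If $m$ is the mean of $\mu$ and if the matrix $M=(\int z_iz_j\,d\mu)_{i,j}$ is invertible, then $\Fc(\mu)=\langle M^{-1}m,m\rangle/2$. For $d=1$, this is $(\int z\,d\mu)^2/(2\int z^2\,d\mu)$. Given $\kappa>0$, we say that $\rho$ satisfies $(E_\kappa)$ if
\[H(\mu|\rho)\geq\kappa\,\Fc(\mu)\tag{$E_\kappa$}\]
for any $\mu$ with finite second moments. We measure the failure of $(E_\kappa)$ by
\[P_\kappa(\rho)=\sup_\mu\,\big\{\,\kappa\,\Fc(\mu)-H(\mu|\rho)\,\big\}\ \in\,[0,\kappa/2]\,,\]
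the supremum being over the same measures $\mu$.\medskip

\noindent Cerf and Gorny~\cite{CG} proved that every symmetric probability measure on $\R$ satisfies $(E_1)$, and Gorny extended the underlying estimate to $\R^d$ (proposition~5 of~\cite{G}). Symmetry is not necessary for $(E_1)$, and every centered measure on $\R$ with a finite variance satisfies $(E_\kappa)$ for some $\kappa>0$ (see section~\ref{s:ex}). Now, symmetry is preserved when we juxtapose or add independent variables. Is this also true of the inequality itself? The answer is given by the next theorem.

\begin{theo}
Let $0<\kappa\leq1$ and let $\rho_1$, $\rho_2$ be probability measures on $\R^{d_1}$, $\R^{d_2}$. We have
\[P_\kappa(\rho_1\otimes\rho_2)\leq P_\kappa(\rho_1)+P_\kappa(\rho_2)\]
and, if $d_1=d_2$,
\[P_\kappa(\rho_1*\rho_2)\leq P_\kappa(\rho_1)+P_\kappa(\rho_2)\,.\]
In particular, if $\rho_1$ and $\rho_2$ satisfy $(E_\kappa)$, then so do $\rho_1\otimes\rho_2$ and, if $d_1=d_2$, $\rho_1*\rho_2$.
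\end{theo}

\noindent Thus, for $\kappa\leq 1$, a product measure satisfies $(E_\kappa)$ as soon as its one-dimensional factors do, whatever the dimension. No measure with a finite variance, except the Dirac mass at $0$, satisfies $(E_\kappa)$ with $\kappa>1$. We do not know whether the theorem holds for $\kappa>1$.\medskip

\noindent The usual tensorization argument does not give this result. For a product $\rho$ of one-dimensional measures satisfying $(E_\kappa)$, the superadditivity of the entropy yields only $H(\mu|\rho)\geq\kappa\sum_i\Fc(\mu_i)$, where the $\mu_i$ are the marginals of $\mu$. If $\mu$ is uniform on the two points $(k,1-k)$ and $(-k,1+k)$, this sum vanishes as $k\to\infty$, whereas $\Fc(\mu)=1/2$. The situation differs here from that of the sub-Gaussian entropy inequality (see~\cite{BLM}), whose stability follows from the factorization of the Laplace transform.\medskip

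\noindent By duality, the law of a real random variable $X$ satisfies $(E_1)$ if and only if
\[\forall s\in\R\qquad E\exp\big(sX-s^2X^2/2\big)\leq1\,.\]
This is the basic condition of de la Pe\~na, Klass and Lai~\cite{PKL} on self-normalized processes, for the pair $(X,|X|)$. De la Pe\~na~\cite{P} obtained it for symmetric variables. Bercu and Touati~\cite{BT} obtained its half $s\geq0$ for the variables which they call heavy on left, but their criterion covers both signs of $s$ only in the symmetric case. Our theorem says that, if two independent variables $X$ and $Y$ satisfy this condition, then so does $X+Y$. We have not found this question in the literature. It is immediate that $E\exp(s(X+Y)-s^2(X^2+Y^2)/2)\leq 1$. The difficulty comes from the remaining factor $\exp(-s^2XY)$, which is unbounded.\medskip

\noindent The theorem allows us to transfer the inequality to limits of sums. In this way we get stable laws which live on a half-line and yet obey the same bound as the symmetric measures. We shall see that the function
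\[J(\alpha)=\int_0^{+\infty}\big(e^{z-z^2/2}-1\big)\,\frac{dz}{z^{1+\alpha}}\]
has a unique zero $\alpha_*$ in $]0,1[$. Numerically, $\alpha_*\approx0.388$.

\begin{coro}
Let $0<\alpha<1$. The positive stable law with Laplace transform $\exp(-\lambda^\alpha)$ satisfies $(E_1)$ if and only if $\alpha\leq\alpha_*$.
\end{coro}

\noindent Integrals of the type of $J$ are known to govern the tails of self-normalized sums in the domain of attraction of a stable law, see Logan, Mallows, Rice and Shepp~\cite{LMRS} and Shao~\cite{S}.\medskip

\noindent In section~\ref{s:th}, we deduce the theorem from an upper bound on the convolution of a measure with a Gaussian kernel. A variational argument shows that, if this bound failed, there would exist a signed measure with very constrained Gaussian moments. We exclude such a measure in section~\ref{s:lem}, mainly with the classical interpolation method for Chebyshev systems~\cite{KS}. Section~\ref{s:ex} contains the proof of the corollary and some examples.

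\section{Proof of the theorem}\label{s:th}

\noindent We put $c=\sqrt\kappa$ and $\ph(z)=e^{-z^2/2}$. We start with the duality argument of~\cite{CG}. Let $\xi\in\R^d$ and $\Phi_\xi(z)=c\langle\xi,z\rangle-\langle\xi,z\rangle^2/2$. For $\mu$ with finite second moments, Jensen's inequality gives
\[\int_{\R^d}\Phi_\xi\,d\mu-H(\mu|\rho)\leq\ln\int_{\R^d}e^{\Phi_\xi}\,d\rho\,.\]
If $\mu$ is proportional to $e^{\Phi_\xi}\mathbf 1_{\{|z|\leq k\}}\,\rho$, the left-hand side tends to the right-hand side as $k\to\infty$. Since $\kappa\Fc(\mu)=\sup_\xi\int\Phi_\xi\,d\mu$ and $e^{\Phi_\xi(z)}=\ph(c-\langle\xi,z\rangle)/\ph(c)$, we have
\begin{equation}\label{dual}
\exp P_\kappa(\rho)=\frac1{\ph(c)}\ \sup_{\xi\in\R^d}\ \int_{\R^d}\ph\big(c-\langle\xi,z\rangle\big)\,d\rho(z)\,.
\end{equation}
This formula holds for any $\kappa>0$. The theorem will follow from the next proposition.

\begin{prop}
Let $0<c\leq1$ and let $\nu$ be a non-negative measure on $\R$ such that
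\begin{equation}\label{hyp}
\forall s\in\R\qquad\int_\R\ph(c-sz)\,d\nu(z)\leq\ph(c)\,.
\end{equation}
There exists $\theta\in[0,1]$ such that
\[\forall v\in\R\qquad\int_\R\ph(v-z)\,d\nu(z)\leq\theta\,\ph(v)+(1-\theta)\,\ph(c)\,.\]
\end{prop}

\noindent Its proof relies on a lemma, which we establish in section~\ref{s:lem}.

\begin{lem}\label{core}
Let $c\leq1$ and $|a|<c<|b|$. There is no finite signed measure $\sigma$ on $\R$, non-negative on $\R\setminus\{0\}$, which satisfies the three conditions
\begin{gather}
\forall s\in\R\qquad\int_\R\ph(c-sz)\,d\sigma(z)<1\,,\tag{A}\\
\forall v\in\{a,b\}\qquad\int_\R\ph(z-v)\,d\sigma(z)=1\,,\quad\int_\R(z-v)\ph(z-v)\,d\sigma(z)=0\,,\tag{B}\\
\min(q_a,q_b)\leq0\,,\qquad\text{where}\quad q_v=\int_\R(z-v)^2\ph(z-v)\,d\sigma(z)\,.\tag{C}
\end{gather}
\end{lem}

\noindent{\bf Proof of the proposition.} Taking $s=0$ in~\eqref{hyp}, we see that $\nu(\R)\leq1$. For $s>0$, let $\psi_s(v)=\int\ph(v-sz)\,d\nu(z)$. The function $\psi_s/\ph$ is a Laplace transform, so it is convex, and it is at most $1$ at $\pm c$. Moreover, if $|v|\geq c$, then $\ph(v-sz)\leq\ph(c-csz/v)$. Therefore
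\begin{equation}\label{easy}
\psi_s(v)\leq\ph(v)\quad\text{if }|v|\leq c\,,\qquad\psi_s(v)\leq\ph(c)\quad\text{if }|v|\geq c\,.
\end{equation}
Let $\Delta$ be the supremum of $p\,\psi_s(a)+(1-p)\,\psi_s(b)$ under the constraints
\[s>0\,,\quad|a|\leq c\leq|b|\,,\quad0\leq p\leq1\,,\quad p\,\ph(a)+(1-p)\,\ph(b)=\ph(c)\,.\]
We claim that $\Delta\leq\ph(c)$. Let us suppose the contrary, and let us consider a maximizing sequence along which the four parameters converge in $[-\infty,+\infty]$. We exclude three possibilities.\smallskip

\noindent$\bullet$ If $s\to0$, then $\psi_s\to\nu(\R)\ph$ uniformly, whence $\Delta\leq\ph(c)$.\smallskip

\noindent$\bullet$ If $s\to+\infty$, we put $\nu_0=\nu(\{0\})$. Then $\psi_s(a)-\nu_0\ph(a)\to0$. The measure $\nu-\nu_0\delta_0$ satisfies~\eqref{hyp} with $(1-\nu_0)\ph(c)$ on the right, so the argument giving~\eqref{easy} shows that $\psi_s(b)-\nu_0\ph(b)\leq(1-\nu_0)\ph(c)$. Again $\Delta\leq\ph(c)$.\smallskip

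\noindent$\bullet$ If $s$ has a limit in $]0,+\infty[$ and $|b|\to+\infty$, then $\psi_s(b)\to0$, while $p\,\psi_s(a)\leq p\,\ph(a)\leq\ph(c)$. Again $\Delta\leq\ph(c)$.\smallskip

\noindent Hence the supremum is attained at some $(s,a,b,p)$. Since~\eqref{hyp} is invariant under dilations of $\nu$, we may assume that $s=1$. If $|a|=c$ or $|b|=c$, the measure $p\delta_a+(1-p)\delta_b$ is carried by $\{-c,c\}$, and $\Delta\leq\ph(c)$. So $|a|<c<|b|$, and near this point $p$ is a smooth function of $(a,b)$ with values in $]0,1[$. We define $\theta,\lambda\in\R$ by
\[\psi_1(a)=\theta\ph(a)+\lambda\,,\qquad\psi_1(b)=\theta\ph(b)+\lambda\,.\]
Then $\Delta=\theta\ph(c)+\lambda$. Together with~\eqref{easy}, this yields
\[(1-\theta)\ph(c)<\lambda\leq(1-\theta)\ph(a)\,,\]
so that $\theta<1$ and $\lambda>0$. The signed measure $\sigma=(\nu-\theta\delta_0)/\lambda$ is non-negative on $\R\setminus\{0\}$ and it satisfies~(A).

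Let $g_s=\psi_s-\theta\ph-\lambda$. Under the constraints, the quantity to be maximized is equal to $\Delta+p\,g_s(a)+(1-p)\,g_s(b)$, and $g_1$ vanishes at the two optimal points. By differentiating in $a$ and in $b$, we get $g_1'(a)=g_1'(b)=0$, and (B) follows. Using (B), we have, for $v\in\{a,b\}$,
\[\frac{\partial g_s(v)}{\partial s}\Big|_{s=1}=\lambda\int_\R z(v-z)\ph(z-v)\,d\sigma(z)=-\lambda\,q_v\,.\]
The optimality in $s$ gives $p\,q_a+(1-p)\,q_b=0$, so (C) holds. This contradicts lemma~\ref{core} and proves the claim.

The claim, with $s=1$, implies that
\[\forall a,b\qquad|a|<c<|b|\quad\Longrightarrow\quad\frac{\psi_1(a)-\ph(c)}{\ph(a)-\ph(c)}\leq\frac{\ph(c)-\psi_1(b)}{\ph(c)-\ph(b)}\,.\]
By~\eqref{easy}, the left ratio is at most $1$ and the right ratio is non-negative. Some $\theta\in[0,1]$ therefore separates all the left ratios from all the right ratios, and this $\theta$ has the required property.\qed\medskip

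\noindent We come back to the measures $\rho_1,\rho_2$ of the theorem. For $i=1,2$, we fix $\xi_i\in\R^{d_i}$ and we call $\nu_i$ the image of $e^{-P_\kappa(\rho_i)}\rho_i$ under $z\mapsto\langle\xi_i,z\rangle$. By~\eqref{dual}, both $\nu_1$ and $\nu_2$ satisfy~\eqref{hyp}. Let $\theta$ be associated with $\nu_1$ by the proposition. Then
\begin{multline*}
\int_\R\int_\R\ph(c-y-z)\,d\nu_1(z)\,d\nu_2(y)\\
\leq\theta\int_\R\ph(c-y)\,d\nu_2(y)+(1-\theta)\,\ph(c)\,\nu_2(\R)\leq\ph(c)\,.
\end{multline*}
In view of~\eqref{dual}, the supremum over $(\xi_1,\xi_2)$ gives the inequality for the product, and the supremum over $\xi_1=\xi_2$ gives the inequality for the convolution. The theorem is proved.

\section{Proof of lemma~\ref{core}}\label{s:lem}

\noindent We suppose that $\sigma$ exists. Reflecting it if necessary, we assume that $b>0$. Condition (A) with $s=0$ gives $\sigma(\R)<\sqrt e$. We shall use repeatedly the following remark: if $\Psi\geq\Pi$ are bounded measurable functions with $\Psi(0)=\Pi(0)$, then $\int\Psi\,d\sigma\geq\int\Pi\,d\sigma$. We set
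\[D=b-a\,,\qquad R(x)=e^x-1-x\,.\]

\subsection*{a) Interpolation}

\noindent Let $V$ be the space spanned by the four functions $\ph(z-v)$ and $(z-v)\ph(z-v)$, $v\in\{a,b\}$. The integrals of these functions are prescribed by (B). The kernel of the operator $L=(d/dz-a)^2(d/dz-b)^2$ is $\{\Pi/\ph:\Pi\in V\}$. We call a smooth bounded function $\Psi$ admissible if $L(\Psi/\ph)\geq0$.

The functions $(z-a)^2\ph(z-a)$ and $(z-b)^2\ph(z-b)$ are admissible, by a direct computation. So is $\ph(c-sz)$ for $|s|\leq1$. Indeed, if $U$ is Gaussian with mean $cs$ and variance $1-s^2$, then $\ph(c-sz)/\ph(z)=\ph(c)E(e^{zU})$, and $L$ multiplies $e^{zU}$ by $(U-a)^2(U-b)^2$. For $s=0$, we get $L(1/\ph)>0$.

\begin{lem}\label{interp}
Let $\Psi$ be admissible and let $z_0\neq0$. There is a unique $\Pi\in V$ having the same values and first derivatives as $\Psi$ at $0$ and $z_0$. It satisfies $\Pi\leq\Psi$, and consequently $\int\Psi\,d\sigma\geq\int\Pi\,d\sigma$.
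\end{lem}

\noindent{\bf Proof.} We count the zeros with their multiplicities. By Rolle's theorem, each factor of $L$ removes at most one zero, and a non-zero element of $V$ has at most three zeros. This gives the existence and the uniqueness of $\Pi$. Let $g=(\Psi-\Pi)/\ph$ and let $g_0$ be the function $g$ associated with $\Psi=1$. Since $Lg_0>0$, the double zeros $0$ and $z_0$ are the only zeros of $g_0$. As $g_0$ is positive at infinity, it is positive on $\R\setminus\{0,z_0\}$. For $z$ in this set, the function $g_0(z)g-g(z)g_0$ has five zeros, so its image under $L$ vanishes at some $x$. Thus $g(z)=g_0(z)\,Lg(x)/Lg_0(x)\geq0$.\qed

\subsection*{b) The points $a$ and $b$ are far apart}

\noindent We prove here that
\begin{equation}\label{far}
b^2>4-3a^2\,,\qquad Db\geq2\,,\qquad D\geq1\,.
\end{equation}
We put
\[\tau=\frac{b^2-a^2}2\,,\qquad S=\frac{a^2+b^2}2\,,\qquad h=\frac{\sinh\tau}\tau\,,\qquad z_0=a+b\neq0\,,\]
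and we introduce the linear form
\[\ell(\Psi)=A_0\big(\Psi(0)+\Psi(z_0)\big)+A_1\big(\Psi'(0)-\Psi'(z_0)\big)\,,\]
where
\[A_0=\frac{(1-a^2)\ph(a)-(1-b^2)\ph(b)}K\,,\qquad A_1=\frac{a\ph(a)-b\ph(b)}K\,,\]
\[K=\ph(a)^2-\ph(b)^2+(b^2-a^2)\ph(a)\ph(b)=2\ph(a)\ph(b)\,\tau(1+h)\,.\]
If $\Psi(z)=\Omega(z-a)$, then $\ell(\Psi)=A_0(\Omega(-a)+\Omega(b))+A_1(\Omega'(-a)-\Omega'(b))$. For $\Omega(y)=\ph(y)$, $y\ph(y)$ and $y^2\ph(y)$, this gives respectively $1$, $0$ and
\[q_*=\frac{b^2\ph(b)^2-a^2\ph(a)^2+(b^2-a^2)(1+ab)\ph(a)\ph(b)}K=\frac{1+ab+\cosh\tau-Sh}{1+h}\,.\]
The form $\ell$ is invariant under the reflection $z\mapsto z_0-z$, which exchanges $a$ and $b$. Hence $\ell$ coincides with $\sigma$ on $V$, and lemma~\ref{interp} yields $\int\Psi\,d\sigma\geq\ell(\Psi)$ for any admissible $\Psi$. In particular
\begin{equation}\label{quad}
\min(q_a,q_b)\geq q_*\,,\qquad\sigma(\R)\geq2A_0=e^{a^2/2}\,\frac{(1-a^2)(e^\tau-1)+2\tau}{\tau(1+h)}\,.
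\end{equation}
By (C), we have $q_*\leq0$. Since $\cosh\tau\geq h$, it follows that
\begin{equation}\label{star}
1+ab\leq(S-1)h\,.
\end{equation}
As $ab\geq-S$, we deduce that $S\geq1$, that is, $\tau\geq w$, where $w=1-a^2$.

The second inequality in~\eqref{quad} and the bound $\sigma(\R)<\sqrt e$ show that $G(w)<0$, where $G$ is the concave function
\[G(x)=x(e^\tau-1)+2\tau-\tau(1+h)e^{x/2}\,.\]
Suppose that $\tau\leq2w$. Then $\tau\leq2$ and $w\in[\tau/2,\tau]$. The ratio $(h-1-\tau^2/6)/\tau^3$ increases with $\tau$ and it is less than $1/48$ at $\tau=2$. Thus $h\leq1+\tau^2/6+\tau^3/48\leq1+\tau^2/4$, and
\begin{align*}
\frac{G(\tau)}{\tau e^{\tau/2}}&=2\cosh\frac\tau2-1-h\geq1+\frac{\tau^2}4-h\geq0\,,\\
\frac{G(\tau/2)}{\tau e^{\tau/4}}&=\frac{e^{3\tau/4}+3e^{-\tau/4}}2-1-h\geq1+\frac{3\tau^2}{16}+\frac{\tau^3}{32}-h\geq0\,.
\end{align*}
By concavity, $G(w)\geq0$, which is absurd. So $\tau>2w$, which is the first inequality of~\eqref{far}.

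If $a\leq0$, then $Db\geq a^2+b^2=2S\geq2$. Suppose that $a>0$ and $Db<2$. Then $b<2$, $ab<2$ and $D^2<2$, so that $S-1=ab+D^2/2-1\leq ab$. Moreover $\tau\leq3/2$: this follows from $\tau=D(a+b)/2$ if $D\leq1$, and from $\tau=Db-D^2/2$ if $D\geq1$. Hence $h<3/2$, and~\eqref{star} gives $ab\geq2$, which is absurd. We conclude that $Db\geq2$. Finally $D\geq1$, because $Db\leq D(1+D)$.

\subsection*{c) The case $ab>-1$}

\noindent We apply lemma~\ref{interp} with $z_0=b$ and $\Psi(z)=\ph(c-cz/b)$. In the variable $y=b-z$, we have $\Psi=\ph(y)e^{\gamma y^2/2}$, where $\gamma=1-c^2/b^2>0$, and the space $V$ is spanned by the products of $\ph(y)$ with $1$, $y$, $e^{Dy}$, $ye^{Dy}$. By (B), the integrals of these four products are $1$, $0$, $e^{D^2/2}$, $De^{D^2/2}$. For $x,y>0$, let
\[\chi(x)=\frac{x(e^x-1)}{R(x)}\,,\qquad\beta(x)=\frac x{1-e^{-x/2}}\,,\qquad\Omega(y)=\frac{e^{\gamma y^2/2}-1}{R(Dy)}\,,\]
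and let $t=Db\geq2$. We first check that
\begin{equation}\label{chi}
t\chi'(t)\geq t-1\,.
\end{equation}
With $r(t)=R(t)/t^2$, we have $\chi=t+1/r$ and $tr'/r=\chi-2$, whence $t\chi'=t-(t-2+1/r)/r$. The function $r$ has positive Taylor coefficients at $0$, so $r''$ increases on $[0,+\infty[$. Moreover $r(2)>1$, $r'(2)=1/2$ and $r''(2)=(e^2-5)/8>1/4$. Writing $t=2+2x$, we get $r(t)\geq1+x+x^2/2\geq x+\sqrt{1+x^2}$. Thus $r-1/r\geq t-2$, and~\eqref{chi} follows.

The interpolation conditions at $y=0$ mean that
\[\Pi=\ph(y)\big(1+\lambda_1R(Dy)+\lambda_2Dy(e^{Dy}-1)\big)\]
for some $\lambda_1,\lambda_2$. The conditions at $y=b$ read
\[\lambda_1+\lambda_2\chi(t)=\Omega(b)\,,\qquad\lambda_2\,t\chi'(t)=b\,\Omega'(b)=\Omega(b)\big(\beta(b^2-c^2)-\chi(t)\big)\,.\]
Therefore
\begin{align*}
\frac{\int\Pi\,d\sigma-1}{e^{D^2/2}-1}&=\lambda_1+\lambda_2\beta(D^2)\\
&=\frac{\Omega(b)}{t\chi'(t)}\Big(t\chi'(t)+\big(\beta(b^2-c^2)-\chi(t)\big)\big(\beta(D^2)-\chi(t)\big)\Big)\,.
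\end{align*}
The function $\beta$ increases and $\beta(x)-x$ decreases, so $\beta$ is $1$-Lipschitz. The last product is thus at least $-Q^2/4$, where
\[Q=b^2-c^2-D^2=2ab-a^2-c^2\,.\]
Let us show that $Q^2\leq4(t-1)$, with the help of~\eqref{far}.\smallskip

\noindent$\bullet$ If $Q\geq0$, then $0<a<1$ and $Q\leq2aD$, while
\[t-1-a^2D^2=(1-a^2)D^2+aD-1\geq a-a^2\geq0\,.\]

\noindent$\bullet$ If $Q<0$ and $a\geq0$, then $|Q|\leq2$, while $t-1\geq1$.\smallskip

\noindent$\bullet$ If $a<0$, then $a^2(4-3a^2)<a^2b^2<1$, which forces $a^2<1/3$. Hence $b>3|a|$ and $t=b^2+|a|b>4$, while $|Q|<10/3<\sqrt{12}$.\smallskip

\noindent Together with~\eqref{chi}, this gives $\int\Psi\,d\sigma\geq\int\Pi\,d\sigma\geq1$, in contradiction with~(A).

\subsection*{d) The case $ab\leq-1$}

\noindent We write $a=-u$, so that $0<u<c$ and $ub\geq1$. We work now with the variable $y=z+u$, in which the origin becomes $u$ and the point $b$ becomes $D$.

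We first bound $q_a$ from below. With $x=(c^2-u^2)/2\in\,]0,1/2[$, we have
\[\ph(c-cz/a)=\ph(y)\,e^{-xy^2/u^2}\geq\ph(y)\,e^{-x}\Big(1+x-\frac{xy^2}{u^2}\Big)\,,\]
and the two sides are equal at $y=u$. We integrate and we use (A) and (B). This yields $-q_a<u^2R(x)/x$. Since $R(x)\leq3x^2/5$ on $[0,1/2]$, we obtain
\[q_a\geq-\eps\,,\qquad\text{where}\quad\eps=\frac3{10}\,u^2(1-u^2)\leq\frac3{40}\,.\]
Furthermore, by~\eqref{far},
\[D-2>\sqrt{4-3u^2}-(2-u)=\frac{4u^2(1-u^2)}{(1+u)\big(u\sqrt{4-3u^2}+u(2-u)\big)}\geq\frac{2u^2(1-u^2)}{2/\sqrt3+1}\geq3\eps\,.\]
Next, we define
\[\Xi=\sup_{y>0}\ \frac{D(Dy-1)}{y^3}\,\ph(y-D)\,,\qquad\Phi(x)=\Xi\,e^x-e^{D\sqrt{2x}-D^2/2}\quad(x\geq0)\,.\]
For $y>0$, we have
\begin{align*}
\ph(y)\,\Phi'(y^2/2)&=\Xi-\frac Dy\,\ph(y-D)\,,\\
\ph(y)\,\Phi''(y^2/2)&=\Xi-\frac{D(Dy-1)}{y^3}\,\ph(y-D)\geq0\,.
\end{align*}
So $\Phi$ is convex. Since $Du-1\geq u^2$, we have also $\Phi'(u^2/2)\geq0$. Let $T_u$ and $T_1$ be the affine functions tangent to $\Phi$ at $u^2/2$ and at $1/2$. For any $y\in\R$,
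\[\Xi-\ph(y-D)\geq\Xi-\ph(|y|-D)=\ph(y)\,\Phi(y^2/2)\geq\ph(y)\,T_u(y^2/2)\,,\]
with equalities at $y=u$. The function $T_u$ is non-decreasing and, by convexity, $T_u\geq T_1$ on $]-\infty,u^2/2]$. By integrating, we get
\begin{multline*}
\sqrt e\,\Xi-1>\Xi\,\sigma(\R)-1\geq T_u(q_a/2)\geq T_1(-\eps/2)\\
=\sqrt e\,\Big(\Xi-\ph(D-1)-\frac{1+\eps}2\big(\Xi-D\ph(D-1)\big)\Big)\,.
\end{multline*}
This contradicts the following estimate, which therefore completes the proof of lemma~\ref{core}.

\begin{lem}
If $D=2+\delta$ with $\delta\geq0$ and if $0\leq\eps\leq\min(\delta/3,3/40)$, then
\begin{equation}\label{num}
(1+\eps)\big(\Xi-D\ph(D-1)\big)\leq2\big(\ph(1)-\ph(D-1)\big)\,.
\end{equation}
\end{lem}

\noindent{\bf Proof.} We have $\Xi=D\exp(\max g)$, where
\[\forall y>1/D\qquad g(y)=\ln(Dy-1)-3\ln y-(y-D)^2/2\,.\]
Suppose first that $D\leq2.8$. By H\"older's inequality, for $x>1$,
\[\frac1{(x-1)^2}+\Big(\frac49\Big)^3\geq\frac{(1+4/9)^3}{x^2}\geq\frac3{x^2}\,.\]
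Taking $x=Dy$, we find that $g''\leq(4/9)^3D^2-1\leq-0.31$. Since $g'(1)=\delta^2/(1+\delta)$, we have
\[\max g-g(1)\leq\frac{\delta^4}{0.62\,(1+\delta)^2}\leq0.21\,.\]
We use $e^x\leq1+1.12\,x$ on $[0,0.21]$ and $1.12\,(1+\eps)/0.62\leq2$. The left-hand side of~\eqref{num}, divided by $\ph(D-1)$, is then at most
\[D\delta\Big(1+\eps+\frac{2\delta^3}{1+\delta}\Big)\leq D\delta\Big(1+\eps+\frac89\,\delta^2\Big)\,.\]
The right-hand side, divided by $\ph(D-1)$, is
\[2\big(e^{D\delta/2}-1\big)\geq D\delta\Big(1+\frac\delta2+\frac5{12}\,\delta^2\Big)\,.\]
It is thus enough to have $\eps\leq\delta(1-\delta)/2$. This follows from $\eps\leq\delta/3$ when $\delta\leq1/3$, and from $\eps\leq3/40$ when $1/3\leq\delta\leq0.8$.

Suppose now that $D\geq2.8$. Let $y$ be a maximum point of $g$ and let $n=Dy-1>0$. The equation $g'(y)=0$ becomes $y^2=n-1+1/n$. Hence $D-y=(2-1/n)/y$ and
\[\Xi=\Big(1+\frac1n\Big)\Big(\frac n{y^2}\Big)^2\exp\Big(-\frac{(2-1/n)^2}{2y^2}\Big)\leq1+\frac1n\,,\]
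because $\ln(n/y^2)\leq n/y^2-1=(1-1/n)/y^2$ and $4(1-1/n)\leq(2-1/n)^2$. Moreover $(n+4)y^2-(n+1)^2=(n-2)^2/n\geq0$, so that $D^2\leq n+4$ and
\[\Xi\leq1+\frac1{D^2-4}\,.\]
Since $2/(1+\eps)\geq80/43$, inequality~\eqref{num} holds as soon as $\Xi$ is at most
\[B(D)=\frac{80}{43}\,\ph(1)+\Big(D-\frac{80}{43}\Big)\ph(D-1)\,.\]
The function $B$ decreases on $[2.8,+\infty[$, and we conclude with the table below.
\[\begin{array}{c|ccc}
D&[2.8,\,3.1]&[3.1,\,3.5]&[3.5,\,+\infty[\\\hline
1+1/(D^2-4)\leq&1.261&1.179&1.122\\
B(D)\geq&1.265&1.200&1.128
\end{array}\]
\qed

\section{Proof of the corollary and examples}\label{s:ex}

\noindent We put $f(x)=e^{cx-x^2/2}$. By~\eqref{dual}, a probability measure $\rho$ on $\R$ satisfies $(E_\kappa)$ if and only if
\begin{equation}\label{crit}
\forall s\in\R\qquad\int_\R\big(f(sz)-1\big)\,d\rho(z)\leq0\,.
\end{equation}
This condition is preserved by dilations and by weak limits.\medskip

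\noindent{\bf Proof of the corollary.} Here $c=1$. The function $f-1$ is positive on $]0,2[$ and negative outside $[0,2]$. Hence
\[2^\alpha J(\alpha)=\int_0^{+\infty}\big(f(z)-1\big)\Big(\frac2z\Big)^\alpha\,\frac{dz}z\]
increases strictly from $-\infty$ to $+\infty$ on $]0,1[$, which defines $\alpha_*$.

Let $\alpha\leq\alpha_*$ and let $\rho$ be the Pareto law with density $\alpha z^{-1-\alpha}$ on $[1,+\infty[$. Condition~\eqref{crit} is clear for $s\leq0$. For $s>0$, its left-hand side is
\[\alpha s^\alpha\int_s^{+\infty}\big(f(z)-1\big)\,\frac{dz}{z^{1+\alpha}}\,.\]
This integral is negative if $s\geq2$, and it is at most $J(\alpha)\leq0$ if $s\leq2$. So $\rho$ satisfies $(E_1)$. By the theorem, the same is true of the law of $n^{-1/\alpha}(X_1+\dots+X_n)$, where the $X_i$ are independent with law $\rho$. These laws converge weakly to a dilation of the positive stable law, which therefore satisfies $(E_1)$.

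Conversely, let $\rho$ be the positive stable law of index $\alpha$. Its tail $\rho(]x,+\infty[)$ is equivalent to $Cx^{-\alpha}$ at infinity, with $C>0$. By dominated convergence,
\[s^{-\alpha}\int_\R\big(f(sz)-1\big)\,d\rho(z)=\int_0^{+\infty}f'(x)\,s^{-\alpha}\rho\big(]x/s,+\infty[\big)\,dx\ \underset{s\downarrow0}{\longrightarrow}\ C\alpha J(\alpha)\,.\]
Thus~\eqref{crit} implies that $\alpha\leq\alpha_*$.\qed\medskip

\noindent{\bf Measures with a finite variance.} Let $\rho\neq\delta_0$ be a probability measure on $\R$ with a finite variance. An expansion of~\eqref{crit} at $s=0$ shows that $(E_\kappa)$ requires $\rho$ to be centered and $\kappa\leq1$. Conversely, for $c$ small enough,
\[\forall x\in\R\qquad f(x)-1\leq cx\,\mathbf 1_{\{|x|\leq1\}}-\min(x^2,1)/4\,.\]
If $Z$ is centered with law $\rho$, we have $|E(sZ\mathbf 1_{\{|sZ|\leq1\}})|\leq\min(s^2E(Z^2),1)$ and $E\min(s^2Z^2,1)\geq\min(s^2,1)\,E\min(Z^2,1)$. So $(E_\kappa)$ holds for some $\kappa>0$.

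The value $\kappa=1$ is reached by many non-symmetric measures. Let $\rho_0$ be the standard Gaussian law and let $g$ be a bounded odd function, orthogonal to $z$ and $z^3$ in $L^2(\rho_0)$. For $c=1$, we have, with positive constants $C,C'$,
\begin{gather*}
\int_\R f(sz)\,d\rho_0(z)=\frac1{\sqrt{1+s^2}}\exp\Big(\frac{s^2}{2(1+s^2)}\Big)\leq1-C\min(s^4,1)\,,\\
\Big|\int_\R f(sz)\,g(z)\,d\rho_0(z)\Big|\leq C'\min(|s|^5,1)\,.
\end{gather*}
Hence $(1+\eps g)\rho_0$ satisfies $(E_1)$ for $\eps$ small enough.\medskip

\noindent{\bf A deviation inequality.} Let $0<\kappa\leq1$ and let $X_1,\dots,X_n$ be independent random vectors in $\R^d$. Suppose that each of them has independent coordinates whose laws satisfy $(E_\kappa)$. By the theorem, the law of $\langle\xi,X_i\rangle$ satisfies~\eqref{crit} for any $\xi\in\R^d$. Markov's inequality, applied to $\prod_if(s\langle\xi,X_i\rangle)$ with $s=cx/y$, gives
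\[\forall x,y>0\qquad\mathbb P\Big(\sum_{i=1}^n\langle\xi,X_i\rangle\geq x\,,\ \sum_{i=1}^n\langle\xi,X_i\rangle^2\leq y\Big)\leq\exp\Big(-\frac{\kappa x^2}{2y}\Big)\,.\]
For symmetric variables and $\kappa=1$, this is the inequality of~\cite{P} and~\cite{CG2}. Here the variables need not be symmetric, and the bound depends neither on the direction $\xi$ nor on the dimension.

\begin{thebibliography}{99}

\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18(5):1848--1869, 2008.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CG} R. Cerf and M. Gorny. A lower bound on the relative entropy with respect to a symmetric probability. \emph{Electron. Commun. Probab.}, 20:1--5, 2015.

\bibitem{CG2} R. Cerf and M. Gorny. An exponential inequality for symmetric random variables. \emph{Amer. Math. Monthly}, 2015. arXiv:1407.0839.

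\bibitem{P} V. H. de la Pe\~na. A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.}, 27(1):537--564, 1999.

\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32(3):1902--1933, 2004.

\bibitem{G} M. Gorny. The Curie-Weiss model of SOC in higher dimension. arXiv:1510.05147, 2015.

\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{LMRS} B. F. Logan, C. L. Mallows, S. O. Rice and L. A. Shepp. Limit distributions of self-normalized sums. \emph{Ann. Probab.}, 1(5):788--809, 1973.

\bibitem{S} Q.-M. Shao. Self-normalized large deviations. \emph{Ann. Probab.}, 25(1):285--328, 1997.

\end{thebibliography}

\end{document}
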